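\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\PP}{\mathbb{P}}

\title{\Large\bf A Short Proof of a Corrected Temporal Logic Synthesis
Theorem under Sensor Faults and Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Niu, Li, and Clark, which asserts that a controller
built on a bank of extended Kalman filters satisfies a temporal logic
specification with probability one under sensor attacks, conditioned on
accurate estimation. We show that the assertion fails for their algorithm.
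In a scalar example the conditioning event is null, and conditioning on
longer and longer finite horizons leaves the failure probability bounded
away from zero. We then give a short proof of the guarantee for a different
feedback, under their feasibility condition imposed on each active
constraint. One barrier function covers reaching, avoiding, and all fault
patterns, and one application of It\^o's formula keeps it finite. Almost
surely, every reach-avoid sub-task is completed by a prescribed deadline,
for as long as the trajectories exist and one filter remains accurate. We
assume smooth data, unconstrained inputs, locally square-integrable
attacks, and that each sub-task starts inside its tightened safe set. The
specification follows whenever completing the sub-tasks implies it.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cyber-physical system that carries out a complex task must often rely on
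sensors that are noisy and possibly compromised. Gaussian distribution
temporal logic (GDTL) \cite{leahy} expresses such tasks in terms of a
filter's mean and covariance. Control barrier functions (CBFs) offer a way
to enforce them without discretizing the state space.

Niu, Li, and Clark \cite{nlc} combine these tools with one extended Kalman
filter (EKF) per fault pattern. They split a GDTL formula into reach-avoid
sub-tasks, and they assume that mutually consistent filters always share an
input direction that improves their active constraints. Their main result
\cite[Thms.~3 and 4]{nlc} is that the formula then holds with probability
one, conditioned on the estimates being accurate. The argument uses a
finite time Lyapunov theorem, three results on finite time CBFs (one stated
without proof), zeroing CBF theorems from two earlier papers, a three-case
analysis of the algorithm, and a chain of conditional probabilities.

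In this paper, we replace that argument by a single estimate. Instead of
following the unknown correct filter, we keep \emph{every} filter that has
not been discarded inside the constraints, whether or not it is being
attacked. The estimate therefore involves neither conditioning nor
estimation errors. A moving boundary turns each reach requirement into an
avoid requirement, so only an invariance property remains to be proved.
Our contributions are as follows.
\begin{itemize}
\item We prove the guarantee of \cite{nlc} for an explicit feedback,
using only local existence of solutions, It\^o's formula, and optional
stopping. The result also provides deadlines, covers infinite lists of
sub-tasks, and applies on finite horizons.
\item We show that the guarantee does not hold for the algorithm of
\cite{nlc}. In our example it fails for every locally bounded feedback of
the estimate, so some change of controller is unavoidable.
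\end{itemize}

What we prove is thus a corrected theorem, and not the printed statement.
Besides changing the feedback, we spell out conditions that \cite{nlc}
leaves unstated or ambiguous. These are smoothness and locally finite
attack energy (Assumption~\ref{as:reg}), the meaning of an active
constraint (Assumption~\ref{as:dir}), a safe start for each sub-task
(Assumption~\ref{as:start}), and, for the conclusion about the formula,
soundness of the decomposition (Definition~\ref{def:complete}). As in
\cite{nlc}, inputs are unconstrained, and the accuracy event presupposes
that the trajectories exist.

Section~\ref{sec:related} credits earlier work, and
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:sol}
contains the controller and the proof. Section~\ref{sec:case} gives the
counterexample, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

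The filter bank, the test against pairwise filters, the triangle inequality
that exploits this test, and the tightened constraints come from
\cite{clz,nlc}; see also \cite{zlc}. Reach-avoid control in belief space
without attacks is studied in \cite{vahs}. We are not aware of another
proof or correction of the theorem of \cite{nlc}.

The proof in \cite{nlc} relies on the zeroing CBF theorem
\cite[Thm.~3]{clark}, which was questioned in \cite{nh} and refuted by So,
Clark, and Fan \cite{scf}. Our counterexample adapts their observation to
output feedback and to conditioning on accuracy. Both \cite{nh} and
\cite{scf} prove almost sure safety with reciprocal barriers under full
state information, and \cite{nh} uses a minimum-norm feedback of the kind
used here. Almost sure invariance with a terminal target is treated in
\cite{wang}, also with full state information.

The other ingredients are known as well. Time-varying barriers encode
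deadlines in \cite{ld}. A squared-gradient damping term absorbs
disturbances in input-to-state safety \cite{ka}. Our martingale step is
McKean's argument \cite{mps}. What we add is their joint application to all
surviving filters, with the attack treated as the disturbance.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

This section describes the plant, the filters, and the sub-tasks, and then
states the problem.

\subsection{System Model}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, and
$s_+=\max\{s,0\}$. Gradients are row vectors. The filtration satisfies the
usual conditions.

The state $x_t\in\mathbb R^n$ and output $y_t\in\mathbb R^q$ obey
\begin{align}
dx_t&=(f(x_t)+g(x_t)u_t)\,dt+\sigma_t\,dW_t,\label{eq:x}\\
dy_t&=(cx_t+a_t)\,dt+\nu_t\,dV_t,\label{eq:y}
\end{align}
where $u_t\in\mathbb R^p$, and $W,V$ are independent Brownian motions. The
attack $a_t$ is supported on an unknown member of a known list
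$r_1,\ldots,r_m$ of sensor sets.

\begin{assumption}\label{as:reg}
The maps $f,g$ have locally Lipschitz derivatives. The matrices
$\sigma_t,\nu_t$ are deterministic and continuous in $t$, and each filter
below has a nonsingular measurement covariance. The attack is
progressively measurable, and $\int_0^T\|a_t\|^2dt<\infty$ almost surely
for every finite $T$.
\end{assumption}

A square-integrable drift is customary for the model \eqref{eq:y}
\cite{fkk}. The controller needs no bound on the attack's size or energy.

We use the standard local existence theorem, obtained by localization from
\cite[Ch.~V]{protter}. An equation driven by continuous semimartingales,
whose coefficients are continuous and locally Lipschitz in the state on an
open set, has a unique solution until it leaves every compact subset of
that set.

\subsection{Extended Kalman Filters}

A belief is a pair $b=(\hat x,P)$ with $P$ positive semidefinite. Beliefs
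form a closed convex subset $\mathbb B$ of a Euclidean space. EKF $i$
ignores the sensors in $r_i$. Writing $c_i,y_{t,i},R_{t,i}$ for the
remaining parts of $c,y_t,\nu_t\nu_t^\top$, it follows
\begin{align*}
d\hat x&=(f(\hat x)+g(\hat x)u)\,dt
 +Pc_i^\top R_{t,i}^{-1}(dy_{t,i}-c_i\hat x\,dt),\\
\dot P&=AP+PA^\top+\sigma_t\sigma_t^\top-Pc_i^\top R_{t,i}^{-1}c_iP,
\end{align*}
where $A$ is the Jacobian of $f+gu$ at $\hat x$. Since $A$ is affine in
$u$, the belief $b_{t,i}$ of this filter solves an equation of the form
\begin{equation}\label{eq:ekf}
db=(F_i(t,b)+G(b)u)\,dt+H_i(t,b)\,dy_t .
\end{equation}
The coefficients are continuous and locally Lipschitz in $b$, and the
solution stays in $\mathbb B$. For $k\ne i$, the belief
$b_{t,i,k}=b_{t,k,i}$ comes from the EKF that ignores $r_i\cup r_k$.

The specification is evaluated on a reference belief $b_t\in\mathbb B$,
for instance $(x_t,P_{t,i})$ when $r_i$ is the true pattern. Our results do
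not depend on this choice. Fix thresholds $\varepsilon_i>0$ and
$\theta_{ik}=\theta_{ki}>0$. The \emph{accuracy event} $\Upsilon_i(T)$ is
the event that the trajectories exist on $[0,T]$ and, throughout that
interval,
\begin{align}
\|b_{t,i}-b_{t,i,k}\|&\le\theta_{ik}/2\quad\text{for all }k\ne i,
 \label{eq:test}\\
\|b_{t,i}-b_t\|&\le\varepsilon_i.\label{eq:acc}
\end{align}
The event in \cite{nlc} is $\Upsilon_i(\infty)=\bigcap_T\Upsilon_i(T)$, or
the intersection of these events over $i$. Our results cover both
readings.

\subsection{GDTL Sub-Tasks and Problem Formulation}

A GDTL formula $\varphi$ is a linear temporal logic formula whose atoms are
inequalities on beliefs. In \cite{nlc}, an accepting run of a deterministic
Rabin automaton for $\varphi$ is turned into a list of sub-tasks. Sub-task
$j$ is to remain in $\{h^j\ge0\}$ and to reach $\{d^j\ge0\}$. We take this
list as given, and we extend a finite list by repeating its last entry.
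The functions $h^j,d^j$ are $C^2$ with locally Lipschitz Hessians
(Remark~\ref{rem:c2} removes the latter condition). Fix any schedule
$0=t_1<t_2<\cdots$ with $t_j\to\infty$, and let $I_j=[t_j,t_{j+1}]$.

\begin{definition}\label{def:complete}
A trajectory $(b_t)$ \emph{completes the sub-tasks up to $T$} if the
following hold for all $j$ and all $t\in I_j$ with $t\le T$:
\begin{enumerate}
\item $h^j(b_t)\ge0$;
\item $d^j(b_t)\ge0$ if $t=t_{j+1}$, or if sub-task $j$ repeats sub-task
$j-1$.
\end{enumerate}
The decomposition is \emph{sound} if every trajectory that completes the
sub-tasks up to $T=\infty$ satisfies $\varphi$.
\end{definition}

\begin{remark}
Soundness is a purely logical property, used without proof in the first
inequality of the proof of \cite[Thm.~4]{nlc}. Here is a sufficient
condition. Let $q_1q_2\cdots$ be the accepting run. Suppose that the label
of each belief in $\{h^j\ge0\}$ fixes $q_{j+1}$ and sends $q_j$ to $q_j$ or
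$q_{j+1}$, the latter whenever $d^j\ge0$. Sample a completing trajectory at
increasing, divergent times that include every $t_j$. By induction, the
automaton stays in $\{q_j,q_{j+1}\}$ during sub-task $j$ and ends it in
$q_{j+1}$. It visits the same states infinitely often as the run does, and
so it accepts.
\end{remark}

Following \cite{nlc}, we tighten $h^j$ to $\hat h_i^j=h^j-\bar h_i^j$.
Here $\bar h_i^j\ge0$ is the supremum of $h^j$ over the beliefs within
distance $\varepsilon_i$ of a zero of $h^j$. It is assumed finite, and is
set to $0$ if there are no zeros. Then
\begin{equation}\label{eq:margin}
\hat h_i^j(b)>0,\ \ \|b'-b\|\le\varepsilon_i
\quad\Longrightarrow\quad h^j(b')>0 .
\end{equation}
Indeed, $h^j$ would otherwise vanish on the segment from $b$ to $b'$,
giving $h^j(b)\le\bar h_i^j$. We define $\hat d_i^j$ in the same way, and
the same implication holds for it.

A tuple of beliefs $\bb=(b_i)_{i\in S}$ is \emph{consistent} if
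$\|b_i-b_k\|\le\theta_{ik}$ for all distinct $i,k\in S$.

\begin{assumption}\label{as:dir}
There is $\varrho>0$ such that, for every $j$ and every consistent tuple
$(b_i)_{i\in S}$, some $v\in\mathbb R^p$ satisfies, for all $i\in S$,
\begin{align*}
\nabla h^j(b_i)G(b_i)v>0&\quad\text{if }\hat h_i^j(b_i)<\varrho,\\
\nabla d^j(b_i)G(b_i)v>0&\quad\text{if }\hat d_i^j(b_i)<\varrho.
\end{align*}
\end{assumption}

The left-hand sides are the quantities $\Lambda$ and $\Xi$ of
\cite[Thm.~3]{nlc}. The condition there asks for both to be positive at
every active index, with activity defined by
``$\hat h<\varrho_1,\ \hat d<\varrho_2$''. If either inequality suffices
for activity, that condition implies Assumption~\ref{as:dir} with
$\varrho=\min\{\varrho_1,\varrho_2\}$. We adopt this reading. Requiring
both would make the condition void whenever the two regions are disjoint,
even for $g=0$.

\begin{assumption}\label{as:start}
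For all $i$, we have $\hat h_i^1(b_{0,i})>0$. For all $i,j$, the
inequalities $\hat h_i^j(b)>0$ and $\hat d_i^j(b)>0$ together imply
$\hat h_i^{j+1}(b)>0$.
\end{assumption}

\begin{problem}\label{prob}
Find a causal output feedback such that, for every attack, index $i$, and
horizon $T\le\infty$, the reference belief completes the sub-tasks up to
$T$ almost surely on $\Upsilon_i(T)$.
\end{problem}

\section{Solution Approach}\label{sec:sol}

We begin by constructing one barrier and its feedback. We then show that
the barrier stays finite, and deduce the guarantee.

\subsection{A Single Fault-Tolerant Barrier}

Let $S_t$ be the set of \emph{survivors}, that is, the indices for which
\eqref{eq:test} has held throughout $[0,t]$. We stop EKF $i$ once $i$ is
discarded, and we stop a pairwise EKF once both of its indices are
discarded. The beliefs of the survivors are always consistent, because
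\begin{equation}\label{eq:tri}
\|b_{t,i}-b_{t,k}\|\le\|b_{t,i}-b_{t,i,k}\|+\|b_{t,i,k}-b_{t,k}\|
\le\theta_{ik}.
\end{equation}

At time $t_j$, let $\kappa_j$ be the least nonnegative integer such that
$\hat d_i^j(b_{t_j,i})+\kappa_j>0$ for all $i\in S_{t_j}$. Define
\[
\gamma_j(t)=\kappa_j\frac{t_{j+1}-t}{t_{j+1}-t_j},\qquad
\beta(s)=\Big(\frac1s-\frac1\varrho\Big)_+^3\quad(s>0),
\]
and set $\beta(s)=\infty$ for $s\le0$. On $(0,\infty)$, the function
$\beta$ has a locally Lipschitz second derivative. We have $\beta'<0$ on
$(0,\varrho)$, and $\beta=\beta'=\beta''=0$ on $[\varrho,\infty)$.

For $t\in I_j$ and a set $S$ of survivors, the barrier is
\begin{equation}\label{eq:B}
B(t,\bb)=\sum_{i\in S}\Big[\beta\big(\hat h_i^j(b_i)\big)
+\beta\big(\hat d_i^j(b_i)+\gamma_j(t)\big)\Big].
\end{equation}
It is continuous as a map into $[0,\infty]$. Stack the equations
\eqref{eq:ekf} for $i\in S$ as
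$d\bb=(\mathbf F+\mathbf Gu)\,dt+\mathbf H\,dy$. Where $B$ is finite, put
\begin{align*}
\lambda&=\nabla B\,\mathbf G,\qquad \xi=\nabla B\,\mathbf H,\\
\alpha&=\partial_tB+\nabla B\,\mathbf F
+\tfrac12\operatorname{tr}\big(\nu_t^\top\mathbf H^\top\nabla^2B\,
\mathbf H\nu_t\big)+\|\xi\|^2 .
\end{align*}
The feedback is the minimum-norm solution of the single linear constraint
$\alpha+\lambda u\le1$, namely
\begin{equation}\label{eq:u}
u=\begin{cases}0&\text{if }\alpha\le1,\\
-(\alpha-1)\lambda^\top/\|\lambda\|^2&\text{if }\alpha>1.\end{cases}
\end{equation}
It is well defined, continuous, and locally Lipschitz in $\bb$ on the
relatively open set
\[
\mathcal O=\{(t,\bb):t\in I_j,\ B<\infty,\text{ and }
(\alpha<1\text{ or }\lambda\neq0)\}.
\]
Algorithm~\ref{alg} summarizes the controller. It uses only the filters,
which are driven by $y$, so it is a causal output feedback.

\begin{algorithm}
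\caption{Feedback during sub-task $j$}\label{alg}
\begin{algorithmic}[1]
\State At time $t_j$, compute $\kappa_j$.
\State Permanently discard any index that violates \eqref{eq:test}.
\State Form \eqref{eq:B} over the survivors and apply \eqref{eq:u}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem}
Under Assumption~\ref{as:dir}, if $t\in I_j$, $\bb$ is consistent, and
$B(t,\bb)<\infty$, then $(t,\bb)\in\mathcal O$.
\end{lemma}
\begin{proof}
If $B=0$, every argument of $\beta$ in \eqref{eq:B} is at least $\varrho$,
so $\alpha=0$. If $B>0$, some argument is below $\varrho$. Take $v$ from
Assumption~\ref{as:dir}. Since $\gamma_j\ge0$, each term of \eqref{eq:B}
whose argument is below $\varrho$ contributes a negative amount to
$\lambda v$. The other terms contribute zero. Hence $\lambda\ne0$.
\end{proof}

\subsection{Satisfaction of the Sub-Tasks and of $\varphi$}

The next theorem concerns all survivors and makes no accuracy assumption.

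\begin{theorem}\label{thm:inv}
Let Assumptions~\ref{as:reg}--\ref{as:start} hold. Under
Algorithm~\ref{alg}, the closed loop has a unique solution on an interval
$[0,\zeta)$, where $\zeta<\infty$ only if $x_t$ or one of the filters is
unbounded on $[0,\zeta)$. Almost surely, for all $j$, all $t\in I_j$ with
$t<\zeta$, and all $i\in S_t$,
\begin{equation}\label{eq:inv}
\hat h_i^j(b_{t,i})>0,\qquad \hat d_i^j(b_{t,i})+\gamma_j(t)>0 .
\end{equation}
\end{theorem}
\begin{proof}
The inequalities \eqref{eq:inv} say that $B$ is finite. Cut time into
phases at the $t_j$ and at the times when an index is discarded. A bounded
interval meets only finitely many phases. Discarding an index removes
nonnegative terms from $B$. By Assumption~\ref{as:start} and the choice of
the $\kappa_j$, the barrier is finite at time $0$, and it remains finite
across a change of sub-task. It therefore suffices to show that a phase
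which starts at a stopping time $\tau$ with $B$ finite also ends with $B$
finite, unless the trajectories become unbounded.

By \eqref{eq:tri} and Lemma~\ref{lem}, the phase starts in $\mathcal O$.
Local existence gives a unique solution until a time $\tau'\le t_{j+1}$,
at which either the phase ends or the solution leaves every compact subset
of its domain. Put $z_t=cx_t+a_t$. On $[\tau,\tau')$, It\^o's formula gives
\[
dB=\big(\alpha+\lambda u+\xi z_t-\|\xi\|^2\big)\,dt+\xi\nu_t\,dV_t .
\]
Since $\alpha+\lambda u\le1$ and $\xi z-\|\xi\|^2\le\|z\|^2/4$,
\begin{equation}\label{eq:key}
0\le B(t,\bb_t)\le B(\tau,\bb_\tau)
+\int_\tau^t\Big(1+\frac{\|z_s\|^2}4\Big)ds+M_t,
\end{equation}
where $M_t=\int_\tau^t\xi\nu_s\,dV_s$ is a continuous local martingale on
$[\tau,\tau')$.

Almost surely, $M$ is bounded above if it is bounded below. Indeed, by
localization and optional stopping, $M$ exceeds $L$ before falling below
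$-\ell$ with probability at most $\ell/(\ell+L)$. Let $L\to\infty$ and take
the union over positive integers $\ell$.

Now consider a path on which $x_t$ and the filters are bounded on
$[\tau,\tau')$. The integral in \eqref{eq:key} is bounded by
Assumption~\ref{as:reg}. So \eqref{eq:key} bounds $M$ below, hence $M$ is
bounded above, and hence \eqref{eq:key} bounds $B$. Thus, for some finite
$C$, the point $(t,\bb_t)$ stays in
\[
\{(t,\bb):t\in I_j,\ \bb\text{ consistent},\ \|\bb\|\le C,\ B\le C\}.
\]
This set is compact, and it lies in $\mathcal O$ by Lemma~\ref{lem}. The
solution therefore extends to $\tau'$, and the phase ends there with
$B\le C$.
\end{proof}

We now obtain the corrected form of \cite[Thms.~3 and 4]{nlc}, which solves
Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:start} hold, and apply
Algorithm~\ref{alg}. For every $i$ and every $T\le\infty$, the reference
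belief completes the sub-tasks up to $T$ almost surely on $\Upsilon_i(T)$.
In particular, whenever $\PP(\Upsilon_i(T))>0$,
\[
\PP\big(\text{sub-tasks completed up to }T\mid\Upsilon_i(T)\big)=1 .
\]
If the decomposition is sound, then $\varphi$ holds almost surely on
$\Upsilon_i(\infty)$.
\end{theorem}
\begin{proof}
On $\Upsilon_i(T)$, index $i$ survives up to $T$, so \eqref{eq:inv} applies
to it. By \eqref{eq:acc} and \eqref{eq:margin}, we get $h^j(b_t)>0$ for
$t\in I_j$, $t\le T$, and also $d^j(b_t)>0$ whenever $\gamma_j(t)=0$. This
covers $t=t_{j+1}$. If sub-task $j$ repeats sub-task $j-1$, then
\eqref{eq:inv} for $j-1$ at time $t_j$ gives $\kappa_j=0$, so $\gamma_j$
vanishes on all of $I_j$. The last claim follows from
Definition~\ref{def:complete}.
\end{proof}

\begin{remark}
The existence requirement in $\Upsilon_i(T)$ is automatic if the sets
$\{\hat h_k^j>0\}$ are bounded and the first component of $b_t$ is $x_t$.
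On a bounded time interval, the survivors are then bounded by
\eqref{eq:inv}. Each running pairwise filter is close to a survivor by
\eqref{eq:test}, and $x_t$ is bounded while \eqref{eq:acc} holds. So the
solution cannot end while filter $i$ is accurate.
\end{remark}

\begin{remark}\label{rem:c2}
If $h^j,d^j$ are only $C^2$, then $\lambda$ is still locally Lipschitz and
$\alpha$ is continuous. In \eqref{eq:u} and in $\mathcal O$, replace
$\alpha$ by a smooth $\tilde\alpha$ with
$\alpha\le\tilde\alpha\le\alpha+\frac12$. We still have
$\alpha+\lambda u\le1$, and $B=0$ gives $\tilde\alpha<1$, so both theorems
hold with the same proofs.
\end{remark}

\section{Case Study}\label{sec:case}

This section compares the two controllers analytically. Consider the
scalar system
\[
dx_t=u_t\,dt+dW_t,\qquad dy_t=x_t\,dt+dV_t,
\]
with the single fault pattern $r_1=\emptyset$, with $x_0=\hat x_0=2$, and
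with $P_0=1$. Then $P_t\equiv1$. Whatever the input, the error
$e=x-\hat x$ is the Ornstein--Uhlenbeck process
\[
de_t=-e_t\,dt+dW_t-dV_t,\qquad e_0=0 .
\]
Take $b_t=(x_t,1)$ and $\varepsilon_1=1$. The accuracy event
$\Upsilon(T)$ requires $|e_t|\le1$ on $[0,T]$.

The task is to reach $\{x\ge3\}$ while staying in $\{x\ge0\}$, so that
$\hat h=\hat x-1$ and $\hat d=\hat x-4$. The EKF assumptions of \cite{nlc}
hold, and so does its feasibility condition, since $\Lambda=\Xi=u$. Choose
$\varrho_1=4$ and $\varrho_2=1$. Under either reading of activity, the
algorithm of \cite{nlc} is active exactly when $\hat x<5$. It then imposes
$u\ge2-\hat x$ and $u\ge5-\hat x$, so it returns $u=(5-\hat x)_+$.

\begin{proposition}\label{prop}
In this example, let $u$ be an adapted input for which the solution exists
for all time, and suppose $|u_t|$ is bounded by a constant whenever
$|\hat x_t|\le3$. This includes $u=(5-\hat x)_+$. Then
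$\PP(\Upsilon(\infty))=0$, and there is $p_0>0$ such that, for every finite
$T\ge1$,
\[
\PP\big(x\text{ becomes negative before reaching }3\mid\Upsilon(T)\big)
\ge p_0 .
\]
\end{proposition}
\begin{proof}
The function $\pi(T)=\PP(\Upsilon(T))$ is positive and nonincreasing. It
tends to $0$ because $e$ is almost surely unbounded. Let
$\tau=\inf\{t:x_t\le-1,\ e_t=0\}$. Let $E$ be the event that $\tau\le1$ and
that $|e_t|\le1$ and $\max\{x_t,\hat x_t\}<3$ on $[0,\tau]$.

Consider a polygonal path on $[0,1]$ in the $(x,e)$-plane through $(2,0)$,
$(-2,0)$, $(-2,\frac12)$, and $(-2,-\frac12)$. If both coordinates of
$(x_t,e_t)$ stay within $\frac14$ of this path, then $E$ occurs, because
$e$ changes sign on the last leg. Inside this tube $|\hat x|\le3$, so the
drift of $(x,e)$ is bounded there. Its diffusion matrix is constant and
invertible. By Girsanov's theorem and the full support of Wiener measure,
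the process stays in the tube with positive probability. Hence
$p_0:=\PP(E)>0$.

On $E$ we have $e_\tau=0=e_0$. The strong Markov property of $e$ gives
\[
\PP(E\cap\Upsilon(T))=\mathbb E\big[\mathbf 1_E\,\pi(T-\tau)\big]
\ge p_0\,\pi(T).
\]
Dividing by $\pi(T)$ proves the claim.
\end{proof}

The conditional probability in \cite[Thms.~3 and 4]{nlc} is therefore
undefined in this example, and defining it as a limit over finite horizons
cannot give the value one. Taking $b_t$ to be the filter's own belief does
not help. The accuracy event is then certain, while on $E$ the estimate
also becomes negative before reaching $3$.

Now apply Algorithm~\ref{alg} with $\varrho=1$ and $t_2=1$, repeating the
sub-task afterwards. Theorem~\ref{thm:inv} gives $\hat x_t>1$. The input
vanishes for $\hat x\ge5$, so during excursions above $5$ the estimate has
the same increments as $\int_0^te_s\,ds+V_t$. It is thus bounded on bounded
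intervals, and $\zeta=\infty$. The event $\Upsilon(T)$ has the same
positive probability $\pi(T)$ as before. By Theorem~\ref{thm:main},
conditionally on $\Upsilon(T)$ and with probability one, $x_t\ge0$ on
$[0,T]$ and $x_t\ge3$ on $[1,T]$. Since $\pi(T)\to0$, it is the finite
horizon form of the theorem that carries the content here.

\section{Conclusion}\label{sec:conc}

We showed that the probability-one guarantee of \cite{nlc} fails for the
algorithm proposed there, and we proved it for a reciprocal barrier
feedback under Assumptions~\ref{as:reg}--\ref{as:start} and a sound
decomposition. The proof consists of the triangle inequality
\eqref{eq:tri}, the sign check in Lemma~\ref{lem}, and the estimate
\eqref{eq:key}. The feedback is unbounded near the constraint boundary, and
Proposition~\ref{prop} shows that this cannot be avoided in general.

\end{document}
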